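# THE COST OF COUNTING THE COMPONENTS OF A MULTIVARIATE NORMAL MIXTURE FROM ITS PROJECTIONS

Claude

*Autonomous unpublished manuscript*

The number of components of a $k$-dimensional mixture can be estimated by the largest number found in its one-dimensional projections. The sample size lost in this reduction is studied for normal mixtures with a known common covariance matrix. If $N$ observations reveal that there are more than $r$ components, then the best projection may need $N^{\alpha}$. The sharp exponent is shown to be $\alpha=r$ when $r\le k$, and it is determined within an absolute factor for all $k$ and $r$. Almost any $kr$ fixed directions do as well as the best direction, up to a constant, and no $kr-1$ directions do. Projections of dimension $q$ lose only a constant factor if and only if $q\ge\min(k,r)$.

*Key words and phrases:* Cubature, dimension reduction, normal mixture, number of components, sample size, stopping rule.

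## 1. Introduction

Let $\phi$ be the standard normal probability density function (pdf) and $B_R$ the closed ball of radius $R$ about the origin, both in the dimension at hand. Let $\mathcal P$ be the class of probability measures on $B_R$. For $G\in\mathcal P$ in dimension $k\ge2$, consider the pdf

$$f_G(x)=\int\phi(x-\theta)\,dG(\theta).\tag{1.1}$$

If $G$ has $m$ atoms $\mu_i$ with weights $p_i$, this is a normal mixture with $m$ components. Any known common covariance matrix can be reduced to this case. The projection of an observation on a subspace $V$ again has a pdf of the form (1.1), with the projected measure $G_V$. For a unit vector $a$, we write $G_a$ for the distribution of $a'\theta$.

Henna (2005, n.d.) estimates the number of atoms of $G_a$ separately for several directions $a$ and takes the maximum. The later paper closes by suggesting that the reduction of dimension causes underestimation. Our purpose is to answer the question which this raises: *for one and the same mixture, how many more observations do the projections need than the full data?*

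Let $\mathcal G_r$ be the class of probability measures on $B_{2R}$ with at most $r$ atoms. Let $N_r(G)\le\infty$ be the least sample size at which some test rejects with probability at least $2/3$ under $f_G$, and at most $1/3$ under every $f_H$ with $H\in\mathcal G_r$. Put

$$N_r^{(q)}(G)=\inf_{\dim V=q}N_r(G_V),\tag{1.2}$$

so that the subspace may be chosen with knowledge of $G$. Let $\alpha(k,r)$ be the infimum of the numbers $\alpha>0$ for which there is a constant $C$ such that

$$N_r^{(1)}(G)\le C\,N_r(G)^{\alpha}\qquad\text{for all }G\in\mathcal P.\tag{1.3}$$

With $\tau$ the least integer such that $\binom{k+\tau}{k}>r$, we prove for every $R$ that

$$\alpha(k,r)=r\quad(r\le k),\qquad \frac r\tau\le\alpha(k,r)\le\frac{16}{3}\,\frac r\tau\quad(\text{all }k,r),\tag{1.4}$$

and that $\alpha(k,r)\sim2r/\tau$ as $k,\tau\to\infty$. We also find the order of $N_r^{(1)}(G)$ for every $G$, the least number of fixed directions which attains it, and the least dimension $q$ which removes the loss.

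The closest earlier results concern the worst case over separated mixtures. Liu and Zhang (2026) and Gassiat and Naulet (2026) have treated mixtures whose weights are at least $p_{\min}$ and whose means are at least $d_{\min}$ apart. By the latter paper, the minimax sample size for fixed $k$ and $m$ is of order $p_{\min}^{-2}d_{\min}^{-(4m-4)}$, and collinear means are hardest. For counting point sources from Fourier data, Liu and Zhang (2021) have attained the optimal worst-case exponent by projections. Theorem 3.1 shows that projections attain the minimax order for mixtures too. The loss (1.4) is therefore invisible to these worst-case results.

That high-dimensional mixtures can be easier to learn than low-dimensional ones is known from Anderson *et al.* (2014). Doss *et al.* (2023) have compared two given mixing measures through their projections. The difficulty here is that each projection is allowed its own approximating mixture.

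In Section 2, sample sizes are expressed through moments. In Section 3, one-dimensional projections and Henna's estimator are analyzed. In Section 4, (1.4) is proved. In Section 5, projections of higher dimension are treated. Examples and a discussion follow in Sections 6 and 7.

## 2. Notation and preliminary lemmas

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $k,r,R$ and on other objects declared to be fixed, but not on $G$, $H$ or $n$. We write $u\asymp v$ when $cv\le u\le Cv$. The results of this section hold in every dimension $k\ge1$. Put

$$\|G-H\|_r=\max_{0\le j\le2r}\ \max_{|a|=1}\Big|\int(a'\theta)^j\,d(G-H)\Big|,\qquad D_r(G)=\min_{H\in\mathcal G_r}\|G-H\|_r.\tag{2.1}$$

This is a norm on vectors of moments of order at most $2r$, so it is equivalent to the largest difference of such moments.

The first two lemmas are versions of the moment comparisons of Wu and Yang (2020) and Doss *et al.* (2023). We prove them in the form needed, where only one measure is finitely supported.

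**LEMMA 2.1.** *Fix $R'$. Let $G,H$ be probability measures on $B_{R'}$, where $H$ has at most $r$ atoms. For every smooth $g$,*

$$\Big|\int g\,d(G-H)\Big|\le C\,\|G-H\|_r\,\|g\|_{C^{2r+k+1}(B_{R'+1})}.\tag{2.2}$$

*For $k=1$, the last norm may be replaced by that of $C^{2r}[-R',R']$.*

PROOF. Let $k=1$. List the atoms of $H$ as $y_1,\dots,y_r$, with repetitions if necessary, and put $w(\theta)=\prod(\theta-y_j)^2$. Let $p$ be the Hermite interpolant of $g$, of degree less than $2r$, at the zeros of $w$. By Newton's formula, its coefficients are bounded by $C\|g\|_{C^{2r}}$, and $|g-p|\le C\|g\|_{C^{2r}}w$ on $[-R',R']$. Since $\int w\,dH=0$, we have $\int w\,dG\le C\|G-H\|_r$. This proves the case $k=1$.

Apply this case to $G_a,H_a$ and to sines and cosines. The characteristic functions of $G$ and $H$ then differ at $t$ by at most $C(1+|t|)^{2r}\|G-H\|_r$. Multiplying $g$ by a smooth cutoff and using Fourier inversion gives (2.2). ∎

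In particular, $\|G-H\|_r$ controls the differences of moments of any fixed order. Hence

$$D_r(G)\le C\,D_\ell(G)\qquad(\ell\le r).\tag{2.3}$$

**LEMMA 2.2.** *For $G\in\mathcal P$, we have $N_r(G)\asymp D_r(G)^{-2}$.*

PROOF. For $H\in\mathcal G_r$, Lemma 2.1 gives

$$|f_G(x)-f_H(x)|\le C\|G-H\|_r(1+|x|)^{2r+k+1}\exp\{(2R+1)|x|\}\,\phi(x).\tag{2.4}$$

Also $f_H(x)\ge c\exp(-2R|x|)\phi(x)$. Thus $\chi^2=\int(f_G-f_H)^2/f_H\le C\|G-H\|_r^2$. A test with the required errors forces $(1+\chi^2)^n-1\ge4/9$, so that $n\ge cD_r(G)^{-2}$.

Conversely, sample means of products of Hermite polynomials estimate the moments of the mixing measure without bias. Their vector $\widehat M_n$ satisfies

$$E\|\widehat M_n-G\|_r^2\le C/n,\tag{2.5}$$

uniformly over true mixing measures $G$ on $B_{2R}$. Reject when $\|\widehat M_n-G\|_r<D_r(G)/2$. By Chebyshev's inequality, $n\ge CD_r(G)^{-2}$ suffices. Rounding is harmless because $D_r(G)\le C$. ∎

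The next lemma allows us to use approximations with atoms outside $B_{2R}$.

**LEMMA 2.3.** *Fix $R'$. If $G\in\mathcal P$ and $H$ is a probability measure on $B_{R'}$ with at most $r$ atoms, then $D_r(G)\le C\|G-H\|_r$.*

PROOF. Let $y$ be an atom of $H$ with $|y|>2R$, and let $a=y/|y|$. Put $g(t)=(t-R)\prod(t-t_j)^2$, where $t_j$ runs over the atoms of $H_a$ not exceeding $R$. Then $g$ has degree less than $2r$, is nonpositive on $[-R,R]$, is nonnegative at all atoms of $H_a$, and satisfies $g(|y|)\ge c$. Hence

$$cH(\{y\})\le\int g\,d(H_a-G_a)\le C\|G-H\|_r.$$

Moving all such atoms to the origin gives the result. ∎

## 3. The sample size for one-dimensional projections

Let $\theta_1,\theta_2,\dots$ be independent with distribution $G$. Define

$$Q_r(G)=\min_{y_1,\dots,y_r}\int\prod_{j=1}^r|\theta-y_j|^2\,dG(\theta),\qquad \Delta_\ell(G)=E\prod_{1\le i<j\le\ell}|\theta_i-\theta_j|^2.\tag{3.1}$$

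The minimum is attained with all $y_j\in B_R$. Taking $y_{r+1}=0$ shows that $Q_{r+1}\le R^2Q_r$.

The following lemma is essentially classical. The determinant formula in its proof was applied to mixtures by Lindsay (1989).

**LEMMA 3.1.** *For one-dimensional $G\in\mathcal P$,*

$$cQ_r(G)\le D_r(G)\le Q_r(G),\qquad \Delta_{r+1}(G)=(r+1)\Delta_r(G)Q_r(G).$$

PROOF. The first inequality is the bound on $\int w\,dG$ in the proof of Lemma 2.1. For the rest we may assume that $G$ has more than $r$ support points. We use standard facts from Szegő (1975, Chapters II and III).

The monic orthogonal polynomial $\pi_r$ of $G$ has all its zeros in $[-R,R]$ and minimizes the $L^2(G)$ norm among monic polynomials of degree $r$. So $Q_r(G)=\int\pi_r^2\,dG$. The Gauss quadrature measure $H$ on these zeros matches the moments of $G$ through order $2r-1$. The moments of order $2r$ therefore differ by $\int\pi_r^2\,d(G-H)=Q_r(G)$.

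Finally, $\Delta_\ell/\ell!$ is the determinant of the $\ell\times\ell$ Hankel matrix of moments, and $\int\pi_r^2\,dG$ is the ratio of these determinants for $\ell=r+1$ and $\ell=r$. ∎

Fix from now on a sequence $a_1,a_2,\dots$ of unit vectors with the property in Lemma A.1. Independent uniform directions have this property with probability one.

**THEOREM 3.1.** *For all $G\in\mathcal P$,*

$$\max_{\gamma\le kr}D_r(G_{a_\gamma})\asymp\sup_{|a|=1}D_r(G_a)\asymp Q_r(G),\qquad N_r^{(1)}(G)\asymp Q_r(G)^{-2}.\tag{3.2}$$

*If $G$ has exactly $r+1$ atoms, then*

$$Q_r(G)\asymp\min_i\ p_i\prod_{j\ne i}|\mu_i-\mu_j|^2.\tag{3.3}$$

*For any $kr-1$ directions, there is a $G$ with $r+1$ atoms whose projections on them all have at most $r$ atoms.*

PROOF. If $G$ has at most $r$ atoms, (3.2) is trivial. Otherwise $\Delta_r(G)>0$, and conditioning on $\theta_1,\dots,\theta_r$ gives $\Delta_{r+1}(G)\ge\Delta_r(G)Q_r(G)$.

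By Lemma A.2, for every value of $(\theta_1,\dots,\theta_{r+1})$, one of $a_1,\dots,a_{kr}$ preserves all mutual distances within a fixed factor. Taking expectations, we obtain

$$\Delta_{r+1}(G)\le C\sum_{\gamma\le kr}\Delta_{r+1}(G_{a_\gamma}).$$

Projection increases neither $\Delta_r$ nor $Q_r$. Therefore Lemma 3.1 gives

$$Q_r(G)\le\frac{\Delta_{r+1}(G)}{\Delta_r(G)}\le C\max_{\gamma\le kr}Q_r(G_{a_\gamma})\le C\sup_aQ_r(G_a)\le CQ_r(G).\tag{3.4}$$

With Lemmas 3.1 and 2.2, this proves (3.2). For $r+1$ atoms, direct calculation gives

$$\frac{\Delta_r(G)}{\Delta_{r+1}(G)}=\frac1{r+1}\sum_i\Big\{p_i\prod_{j\neq i}|\mu_i-\mu_j|^2\Big\}^{-1},$$

so (3.3) follows from (3.4). The last assertion is Lemma A.3. ∎

Products of distances like those in (3.3) were used by Aryan (2025) for estimating the means of a one-dimensional mixture.

We next show that $Q_r$ governs Henna's estimator itself. Let $F_H$ be the distribution function of $f_H$, and let $Y_{(i)}$ be the order statistics of the projected sample $a'X_1,\dots,a'X_n$. For thresholds $\lambda_\ell(n)\to\infty$, put

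$$S_n(\ell\mid a)=\min_{H\in\mathcal G_\ell}\frac1n\sum_{i=1}^n\Big\{F_H(Y_{(i)})-\frac in\Big\}^2,\qquad \widehat m_n(a)=\min\Big\{\ell:S_n(\ell\mid a)<\frac{\lambda_\ell^2(n)}n\Big\}.$$

Henna (n.d.) stops when $\max_{\gamma\le s}\widehat m_n(a_\gamma)$ has stayed constant for a prescribed number of steps. We use instead the rule

$$\text{stop at the first }s\text{ with }s\ge k\max_{\gamma\le s}\widehat m_n(a_\gamma),\text{ and report this maximum.}\tag{3.5}$$

**LEMMA 3.2.** *For one-dimensional $G\in\mathcal P$ and $H\in\mathcal G_\ell$, the function $u=F_G-F_H$ satisfies*

$$\sup|u|+\int|u'|\le C\|G-H\|_\ell,\qquad\int u^2\,dF_G\ge c\|G-H\|_\ell^2.$$

PROOF. The first bound follows from (2.4). Suppose that the second fails along a sequence $(G_j,H_j)$. By Lemma 2.1, the functionals $(G_j-H_j)/\|G_j-H_j\|_\ell$ are bounded on $C^{2\ell}[-2R,2R]$. A subsequence has a weak* limit $\Lambda$. By the normalization, $\Lambda$ is nonzero on some monomial.

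Let $\Phi$ be the standard normal distribution function. Since $f_{G_j}\ge c$ on $[-1,1]$, Fatou's lemma and continuity give $\Lambda(\Phi(y-\cdot))=0$ for $|y|\le1$. Differentiating gives $\Lambda(\exp(y\theta-\theta^2/2))=0$ for $|y|<1$. So $\Lambda$ annihilates every $\theta^j\exp(-\theta^2/2)$. These functions span a dense subspace, which is a contradiction. ∎

**THEOREM 3.2.** *Fix $m\ge2$, and let the sample of size $n$ come from $f_{G_n}$, where $G_n\in\mathcal P$ has exactly $m$ atoms. There are constants $c_0,C_0>0$ for which the following hold with probability tending to one.*

(i) *If $\sqrt n\,Q_{m-1}(G_n)\le c_0\lambda_{m-1}(n)$, then $\widehat m_n(a)<m$ simultaneously for all $a$.*

(ii) *If $\sqrt n\,Q_{m-1}(G_n)\ge C_0\max_{\ell<m}\lambda_\ell(n)$, then the rule (3.5) stops at $s=km$ and reports $m$.*

PROOF. Write $G=G_n$. Let $F_{n,a}$ be the empirical distribution function in direction $a$, and put $W_n=\sup_{a,y}|F_{n,a}(y)-F_{G_a}(y)|$. Half-spaces form a Vapnik–Chervonenkis class, so $EW_n\le C/\sqrt n$ for every distribution (van der Vaart and Wellner (1996), Sections 2.6 and 2.14).

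With $u=F_{G_a}-F_H$, the triangle inequality shows that $S_n(\ell\mid a)^{1/2}$ is within $W_n$ of $\min_H(\int u^2\,dF_{n,a})^{1/2}$. Integration by parts gives

$$\Big|\int u^2\,d(F_{n,a}-F_{G_a})\Big|\le2W_n\sup|u|\int|u'|.$$

By Lemma 3.2, once $W_n$ is less than a small constant, we have for all $a$ and all $\ell\le m$

$$cD_\ell(G_a)-W_n\le S_n(\ell\mid a)^{1/2}\le CD_\ell(G_a)+W_n.\tag{3.6}$$

Moreover $\sqrt n\,W_n/\lambda_\ell(n)\to0$ in probability. Assertion (i) follows from (3.2) and (3.6).

For (ii), note that $D_m(G_a)=0$, so that $\widehat m_n(a)\le m$ for all $a$ with probability tending to one. For each $r<m$, (3.2) and (2.3) give a $\gamma\le kr$ such that $D_\ell(G_{a_\gamma})\ge cQ_{m-1}(G)$ for all $\ell\le r$. By (3.6), $\widehat m_n(a_\gamma)>r$ with probability tending to one. On these events the rule cannot stop with a value $r<m$, and it stops with the value $m$ at step $km$. ∎

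## 4. The exponent of the loss

For $j\ge1$, put

$$\tau_j=\min\Big\{d:\binom{k+d}{k}>j\Big\},\qquad e_j=\begin{cases}2,&j\le k,\\ \max(3,\tau_j),&j>k,\end{cases}\qquad A=\sum_{j=1}^r\frac2{e_j}.\tag{4.1}$$

The sequence $e_j$ is nondecreasing, and $\tau_j=1$ exactly when $j\le k$.

We first show that a small value of $Q_r(G)$ forces a good $k$-dimensional approximation. The local step is a form of Tchakaloff's (1957) theorem.

**LEMMA 4.1.** *Let $\nu\in\mathcal P$, $w\in\mathbb R^k$ and $j\le r$. There is a probability measure $\nu'$ on $B_{(1+\sqrt k)R}$, with at most $j$ atoms, which has the same moments as $\nu$ of order less than $e_j$ and satisfies*

$$\int|\theta-w|^{e_j}\,d\nu'\le C\int|\theta-w|^{e_j}\,d\nu.$$

PROOF. Let $\bar\theta$ and $\Sigma$ be the mean and covariance matrix of $\nu$. If $\tau_j=1$, take the point mass at $\bar\theta$.

If $\tau_j=2$, then $j\ge k+1$. Let $v_0,\dots,v_k$ be the vertices of a centered regular simplex with $|v_i|=\sqrt k$. Give equal weights to the points $\bar\theta+\Sigma^{1/2}v_i$. This preserves $\bar\theta$ and $\Sigma$. The points lie in the stated ball and within $(1+\sqrt k)(\int|\theta-w|^2d\nu)^{1/2}$ of $w$, so Jensen's inequality applies.

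If $\tau_j\ge3$, the polynomials of degree less than $e_j$ form a space of dimension at most $j$. By Carathéodory's theorem, a finitely supported measure on $B_R$ agrees with $\nu$ on this space and on $|\theta-w|^{e_j}$. If it has more than $j$ atoms, some nonzero signed measure on them annihilates the space. This signed measure has weights of both signs. After a possible change of sign, its integral of $|\theta-w|^{e_j}$ is nonpositive. Add a positive multiple of it until one weight vanishes, and repeat. ∎

The atoms of $G$ may cluster at many different scales. We group them by the covering argument of Cartan (1928), with radii chosen so that every group has the same cubature error.

**LEMMA 4.2.** *For all $G\in\mathcal P$, we have $D_r(G)\le C\,Q_r(G)^{1/A}$.*

PROOF. Write $Q=Q_r(G)$. We may assume $0<Q\le1$. Put $\delta=Q^{1/A}$ and $\rho_j=\delta^{1/e_j}$. Then

$$\rho_1\le\dots\le\rho_r\le1,\qquad\rho_1^2=\delta,\qquad\prod_{j=1}^r\rho_j^2=Q.$$

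Let $y_1,\dots,y_r\in B_R$ attain the minimum in (3.1), counted with multiplicity. At step $i$, let $j_i$ be the largest $j$ for which some $j$ of the remaining points lie in a closed ball of radius $\rho_j$. Remove such a group, and call the center of its ball $w_i$. Continue until no point remains. Then $\sum j_i=r$ and $|w_i|\le R+1$. We claim that

$$\min_i|\theta-w_i|^{e_{j_i}}\le C\delta\Big\{1+Q^{-1}\prod_{l=1}^r|\theta-y_l|^2\Big\}\qquad(\theta\in B_R).\tag{4.2}$$

This is clear if $|\theta-w_i|\le2\rho_{j_i}$ for some $i$. Suppose that there is no such $i$, and arrange the distances $|\theta-y_l|$ as $u_1\le\dots\le u_r$.

Then $u_j>\rho_j$ for every $j$. Indeed, if $j$ of the points were within $\rho_j$ of $\theta$, consider the first step $i$ which removes one of them. All $j$ were available at that step, so $j_i\ge j$. This gives $|\theta-w_i|\le\rho_j+\rho_{j_i}\le2\rho_{j_i}$, a contradiction. Consequently

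$$\prod_l|\theta-y_l|^2\ge u_1^2\prod_{j\ge2}\rho_j^2=u_1^2\,Q/\delta.$$

If a point nearest to $\theta$ belongs to group $i$, then $|\theta-w_i|\le u_1+\rho_{j_i}<u_1+|\theta-w_i|/2$. As $e_{j_i}\ge2$ and all distances are bounded, $|\theta-w_i|^{e_{j_i}}\le Cu_1^2$. This proves (4.2).

Partition $B_R$ according to the first index attaining the minimum in (4.2), and let $G_i$ be the restriction of $G$ to the $i$-th cell. Integration gives

$$\sum_i\int|\theta-w_i|^{e_{j_i}}\,dG_i\le C\delta.$$

Apply Lemma 4.1 to each nonzero $G_i$, after normalization, with $j=j_i$ and $w=w_i$. We obtain measures $H_i$ of the same masses, and $H=\sum H_i$ has at most $r$ atoms. A monomial of degree at most $2r$ differs from its Taylor polynomial of degree $e_{j_i}-1$ at $w_i$ by at most $C|\theta-w_i|^{e_{j_i}}$ on $B_{(1+\sqrt k)R}$. Hence $\|G-H\|_r\le C\delta$, and Lemma 2.3 completes the proof. ∎

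The next two lemmas supply mixtures on which the loss occurs. Their constants may depend on the fixed points and weights, but not on $\varepsilon$.

**LEMMA 4.3.** *Let $1\le j\le r$. Fix distinct points $x_0,\dots,x_j$ on which arbitrary values can be interpolated by a polynomial of degree at most $t$. Fix distinct nonzero $z_1,\dots,z_{r-j}\in B_R$. Let $G^\varepsilon$ give fixed positive weights to the points $\varepsilon x_i$ and $z_l$. For small $\varepsilon>0$,*

$$D_r(G^\varepsilon)\ge c\,\varepsilon^{2t},\qquad Q_r(G^\varepsilon)\asymp\varepsilon^{2j}.$$

PROOF. The second assertion follows from (3.3).

For two atoms $u,v$, the affine function $(u-v)'(\theta-v)/|u-v|^2$ equals 1 at $u$ and 0 at $v$. Its coefficients are bounded unless both atoms are among the $\varepsilon x_i$. Take products of these bounded factors, and include $L_i(\theta/\varepsilon)$ for the atom $\varepsilon x_i$, where $L_i(x_l)=\delta_{il}$ and $\deg L_i\le t$. This gives $r+1$ Lagrange polynomials for the atoms, of bounded degree and with coefficients $O(\varepsilon^{-t})$.

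For any $H\in\mathcal G_r$, some linear combination $g$ of them, with a coefficient vector of length one, vanishes at the atoms of $H$. By Lemma 2.1,

$$\min_ip_i\le\int g^2\,d(G^\varepsilon-H)\le C\varepsilon^{-2t}\|G^\varepsilon-H\|_r.\qquad∎$$

For a positive integer $d$, let $K_j$ be the set of vectors of moments of orders $1,\dots,d$ of probability measures on $\mathbb R^k$ with at most $j$ atoms. The following uses the usual dimension argument for secant varieties.

**LEMMA 4.4.** *Fix a measure $G$ with $r+1$ atoms whose moment vector is outside the closure $\overline{K_r}$. Its dilation $G^\varepsilon$ by a small factor $\varepsilon$ satisfies $D_r(G^\varepsilon)\ge c\,\varepsilon^d$. Such a $G$ exists whenever $r(k+1)<\binom{k+d}{k}$.*

PROOF. For $H\in\mathcal G_r$, some moment of order at most $d$ of the dilation of $H$ by $1/\varepsilon$ differs from that of $G$ by at least $c$. The corresponding moments of $H$ and $G^\varepsilon$ differ by at least $c\varepsilon^d$. Lemma 2.1 gives the first assertion.

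The set $K_r$ is semialgebraic of dimension at most $r(k+1)-1$, and so is its closure. Under the stated inequality, $\overline{K_r}$ has empty interior. If $K_{r+1}\subset\overline{K_r}$, then adding one atom at a time shows that $K_j\subset\overline{K_r}$ for all $j$. But $\bigcup_jK_j$ is convex and lies in no hyperplane, so it has an interior point. Thus $K_{r+1}\not\subset\overline{K_r}$. ∎

**THEOREM 4.1.** *Let $k\ge2$, $r\ge1$ and $\tau=\tau_r$. Inequality (1.3) holds with $\alpha=A$. Furthermore:*

(i) *$\alpha(k,r)=r$ if $r\le k$, and $k\le\alpha(k,r)\le(2r+k)/3$ if $r>k$.*

(ii) *$r/\tau\le\alpha(k,r)\le16r/(3\tau)$ for all $k,r$.*

(iii) *$\alpha(k,r)=(2+o(1))\,r/\tau$ as $\min(k,\tau)\to\infty$.*

*All these assertions remain true if (1.3) is required only for $G$ with exactly $r+1$ atoms.*

PROOF. By Theorem 3.1 and Lemmas 4.2 and 2.2,

$$N_r^{(1)}(G)\le CQ_r(G)^{-2}\le CD_r(G)^{-2A}\le CN_r(G)^A.$$

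For each $j\le r$, the polynomials of degree at most $\tau_j$ form a space of dimension at least $j+1$. So there are $j+1$ points at which evaluations on this space are linearly independent. Lemma 4.3 then gives mixtures with $N_r\le C\varepsilon^{-4\tau_j}$ and $N_r^{(1)}\asymp\varepsilon^{-4j}$. Hence

$$\max_{j\le r}\,j/\tau_j\le\alpha(k,r)\le A.$$

This proves (i) and the lower bound in (ii).

Exactly $\binom{k+d-1}{d}$ positive integers $j$ have $\tau_j=d$, and

$$\frac1{d+1}\binom{k+d-1}{d}=\frac1{k-1}\binom{k+d-1}{d+1}.$$

Put $M=\binom{k+\tau-1}{k}\le r$. Summing over $1\le d<\tau$ and adding the terms with $\tau_j=\tau$, we get

$$\sum_{j=1}^r\frac1{\tau_j+1}=\frac k{k-1}\Big(\frac M\tau-1\Big)+\frac{r-M+1}{\tau+1}\le\frac k{k-1}\,\frac r\tau.\tag{4.3}$$

As $1/e_j\le4/\{3(\tau_j+1)\}$, the upper bound in (ii) follows.

For (iii), fix $d\ge3$ and let $\tau>d$. Separating the terms with $\tau_j\le d$ and using (4.3) gives

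$$A\le\binom{k+d}{k}+2\Big(1+\frac1d\Big)\frac k{k-1}\,\frac r\tau.$$

The first term is $o(r/\tau)$, because

$$r\Big/\binom{k+d}{k}\ge\prod_{i=d+1}^{\tau-1}\Big(1+\frac ki\Big)\ge\frac{\tau(\tau+1)}{(d+1)(d+2)}.$$

Since $d$ is arbitrary, $A\le(2+o(1))r/\tau$.

In the other direction, Lemma 4.4 and (3.3) give mixtures with $N_r\le C\varepsilon^{-2d}$ and $N_r^{(1)}\asymp\varepsilon^{-4r}$. Thus

$$\alpha(k,r)\ge2r/d\qquad\text{whenever }r(k+1)<\binom{k+d}{k}.\tag{4.4}$$

Fix $\eta>0$, and take $b=\lceil\eta\tau\rceil$ and $d=\tau+b$. For large $k$ and $\tau$,

$$\binom{k+d}{k}\Big/\binom{k+\tau}{k}\ge\Big(1+\frac kd\Big)^b\ge\binom b2\frac{k^2}{d^2}>k+1.$$

So (4.4) applies, and letting $\eta\to0$ proves (iii). Every mixture used for a lower bound has exactly $r+1$ atoms. ∎

*Remark 4.1.* For fixed $k$, the exponent is of order $r^{1-1/k}$. It is therefore unbounded even in the plane. For $k<r<(k+2)(k+3)/6$, (i) and (4.4) place it between $2r/3$ and $(2r+k)/3$.

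## 5. Projections of higher dimension

We now find the dimension at which the loss disappears. The first lemma lifts an approximation from a marginal distribution to the whole space. Its point is that a residual of variance $\delta$ costs $\delta$ rather than $\sqrt\delta$.

**LEMMA 5.1.** *Let $(U,Z)$ be a random vector in $\mathbb R^k$, bounded by a fixed constant. Suppose that the distribution of $U$ is within $\delta>0$ of some $H_0\in\mathcal G_r$ in $\|\cdot\|_r$, and that $E|Z|^2\le C\delta$. Then the distribution of $(U,Z)$ is within $C\delta$ of a probability measure with at most $r$ atoms, all in a fixed ball.*

PROOF. Let $g$ be a polynomial of degree at most $2r$ with coefficient vector $\mathbf g$. The Schwarz inequality and Lemma 2.1 give

$$|EZ_jg(U)|^2\le C\delta\Big\{\int g^2\,dH_0+\delta|\mathbf g|^2\Big\}.$$

Embed these polynomials by $g\mapsto(g,\sqrt\delta\,\mathbf g)$ in the direct sum of $L^2(H_0)$ and a Euclidean space. The Riesz representation theorem gives $\zeta_j\in L^2(H_0)$ and a vector $\xi_j$ such that

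$$EZ_jg(U)=\int\zeta_jg\,dH_0+\sqrt\delta\,\xi_j'\mathbf g,\qquad\int\zeta_j^2\,dH_0+|\xi_j|^2\le C\delta.$$

The term containing $\xi_j$ is at most $C\delta|\mathbf g|$ in absolute value. Replace $\zeta_j$ by zero wherever $|\zeta_j|>1$. This changes $\int\zeta_jg\,dH_0$ by at most $C|\mathbf g|\int\zeta_j^2\,dH_0\le C\delta|\mathbf g|$.

Let $H$ be the image of $H_0$ under $u\mapsto(u,\zeta(u))$. Compare its moments of order at most $2r$ with those of $(U,Z)$. Moments of degree zero in the second variable agree within $C\delta$ by assumption. Those of degree one do so by construction. Those of degree at least two are $O(\delta)$ for both measures. ∎

**THEOREM 5.1.** *Let $1\le q\le k$. The relation $N_r^{(q)}(G)\asymp N_r(G)$ holds for all $G\in\mathcal P$ if and only if $q\ge\min(k,r)$. More precisely:*

(i) *With $G_J$ the marginal distribution of the coordinates in $J$,*

$$D_r(G)\asymp\max_{|J|=\min(k,r)}D_r(G_J).\tag{5.1}$$

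(ii) *If $q<\min(k,r)$, there are measures $G^\varepsilon$ with $r+1$ atoms such that $N_r(G^\varepsilon)\asymp\varepsilon^{-4}$ and $N_r^{(q)}(G^\varepsilon)\ge c\,\varepsilon^{-6}$.*

PROOF. Projection does not increase $D_r$, and $N_r^{(q)}$ is nonincreasing in $q$. So it suffices to prove (ii) and the upper bound on $D_r(G)$ in (i) for $r<k$.

(i) Let $\Sigma$ be the covariance matrix of $G$, and suppose first that its rank is at least $r$. Following the maximal volume principle (Goreinov and Tyrtyshnikov (2001)), choose $J$ of size $r$ to maximize $\det\Sigma_J$. For $j\notin J$, write the linear regression

$$\theta_j=b_{j0}+\sum_{i\in J}b_{ji}\theta_i+Z_j,\tag{5.2}$$

where subscripts now denote coordinates.

For $i\in J$, the residual variance of $\theta_i$ on the coordinates in $J\setminus\{i\}$ is $v_i=1/(\Sigma_J^{-1})_{ii}$. The residual variance of $\theta_j$ on the same coordinates is $b_{ji}^2v_i+EZ_j^2$. It is at most $v_i$, since exchanging $i$ for $j$ cannot increase the determinant. Hence

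$$|b_{ji}|\le1,\qquad EZ_j^2\le r\,\lambda_{\min}(\Sigma_J),\tag{5.3}$$

where we used $\min_iv_i\le r/\operatorname{tr}\Sigma_J^{-1}$.

If the rank is $r'<r$, make the same choice with $r'$ coordinates. All residuals then vanish. Enlarge the set to size $r$, giving the added coordinates zero coefficients. Again (5.2) and (5.3) hold. In both cases $b_{j0}$ and $Z_j$ are bounded by $C$.

Put $\delta=D_r(G_J)$, attained at $H_0$. The atoms of $H_0$ lie in a hyperplane of $\mathbb R^r$, so its covariance matrix is singular. Thus $\lambda_{\min}(\Sigma_J)\le C\delta$, and $E|Z|^2\le C\delta$. If $\delta=0$, then $G$ has at most $r$ atoms. Otherwise apply Lemma 5.1 with $U=(\theta_i)_{i\in J}$, and map the resulting measure back by (5.2). This affine map has bounded coefficients, so Lemma 2.3 gives $D_r(G)\le C\delta$.

(ii) Use Lemma 4.3 with $j=q+1$, affinely independent $x_0,\dots,x_j$ and $t=1$. Then $D_r(G^\varepsilon)\ge c\varepsilon^2$. Replacing the cluster $\{\varepsilon x_i\}$ by its mean shows that $D_r(G^\varepsilon)\le C\varepsilon^2$.

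In any $q$-dimensional projection, the simplex construction of Lemma 4.1 replaces the cluster by $q+1$ points with the same total mass, mean and covariance matrix, all within $C\varepsilon$ of the origin. At most $r$ atoms remain. So $D_r(G^\varepsilon_V)\le C\varepsilon^3$ uniformly in $V$, and Lemma 2.2 applies. ∎

This gives an estimator which still fits each projection separately. Let $\widehat M_{n,J}$ be the estimate in (2.5) for the coordinates in $J$. Let $\widetilde m_n$ be the least $\ell$ such that

$$\max_{|J|=\min(k,\ell)}\ \min_{H\in\mathcal G_\ell}\|\widehat M_{n,J}-H\|_\ell<\lambda_\ell(n)/\sqrt n.\tag{5.4}$$

**THEOREM 5.2.** *In the setting of Theorem 3.2, there is a constant $C_1$ such that $P(\widetilde m_n=m)\to1$ whenever $n\ge C_1N_{m-1}(G_n)\max_{\ell<m}\lambda_\ell^2(n)$.*

PROOF. By (2.5), the left side of (5.4) equals $\max_JD_\ell((G_n)_J)+O_P(n^{-1/2})$. This maximum is zero for $\ell=m$. For $\ell<m$, it is at least $cN_{m-1}(G_n)^{-1/2}$ by (5.1), (2.3) and Lemma 2.2. ∎

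## 6. Some examples

Let $m\ge2$ affinely independent means with fixed weights be multiplied by $\varepsilon$. Lemma 4.3, together with replacement of the measure by its mean, gives $D_{m-1}\asymp\varepsilon^2$. So the full data reveal all $m$ components from order $\varepsilon^{-4}$ observations. By (3.3), the best one-dimensional projection needs order $\varepsilon^{-4(m-1)}$.

The simulations in Henna (n.d.) use the first $m$ of the means $(0,0)'$, $(0,4)'$, $(4,4)'$, $(4,8)'$. Table 1 gives the exact orders when these means have equal weights and are multiplied by $\varepsilon\to0$.

Table 1. Orders of the sample size needed to detect the $m$-th component.

| | two components | three components | four components |
|---|---|---|---|
| full data | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ |
| best projection | $\varepsilon^{-4}$ | $\varepsilon^{-8}$ | $\varepsilon^{-12}$ |

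Only the entry $\varepsilon^{-6}$ needs a further argument. Lemma 4.1 with $j=3$ gives $D_3\le C\varepsilon^3$. For the reverse inequality we use Lemma 4.4 with $d=3$. Its hypothesis is invariant under affine maps, so we may take the four points to be $(\pm1,\pm1)'$.

Put $v=(1,\theta_1,\theta_2)'$, $M_0=Evv'$ and $M_i=E\theta_ivv'$. For a measure with three atoms and nonsingular $M_0$, the matrices $M_0^{-1}M_1$ and $M_0^{-1}M_2$ commute, because the matrix of values of $v$ at the atoms diagonalizes both. For the square, $M_0$ is the identity, while $M_1=E_{12}+E_{21}$ and $M_2=E_{13}+E_{31}$ in terms of matrix units. These do not commute. By continuity, the moment vector of the square is outside $\overline{K_3}$.

## 7. Discussion

First, the underestimation anticipated by Henna (n.d.) is real, and by Theorem 3.2(i) no choice of directions removes it, even one based on the data. Its source is an exchange of two operations:

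$$D_r(G)=\min_{H\in\mathcal G_r}\max_a\|G_a-H_a\|_r,\qquad Q_r(G)\asymp\max_a\min_{H\in\mathcal G_r}\|G_a-H_a\|_r.$$

The loss thus belongs to methods which fit each projection separately. Our lower bounds do not apply to a method which fits one multivariate mixture to several projections at once.

Second, the bound in Henna (n.d.) uses $(k-1)\binom m2+1$ directions in general position to ensure that one of them separates $m$ means. For almost all choices, $k(m-1)$ suffice, and this number cannot be lowered. The rule (3.5) requires neither an upper bound on $m$ nor a waiting time chosen large in relation to $m$.

Third, Theorem 5.1(i) is a stable version of a theorem of Bondy (1972), by which $m$ distinct vectors are distinguished by some $m-1$ coordinates. Belkin and Sinha (2010) have shown, allowing unknown covariance matrices, that some $2m^2$ coordinates preserve a radius of identifiability within a factor $k$. Gassiat and Naulet (2026) preserve the minimum separation by an estimated subspace of dimension one less than a bound on $m$. Theorem 5.1 preserves the sample size of each individual mixture, however many components it has, and shows that the dimension used is the least possible.

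Finally, some matters are not settled here. For $r>k$, the exact value of $\alpha(k,r)$ at fixed $k,r$ is not determined; for example, we obtain only $2\le\alpha(2,3)\le8/3$. Nor is the sharp exponent determined for $1<q<\min(k,r)$. The multiplicative constants in the sample sizes depend on $k$, $r$ and $R$, and unknown covariance matrices are not covered.

## Appendix A

We prove here the facts about directions used in Section 3. A vector $a$ *separates* a finite set if $x\mapsto a'x$ is one-to-one on it. The count $k(p-1)-1$ below is the number of degrees of freedom of $p$ points up to translation and scale, as in the theory of parallel redrawings (Whiteley (1996)).

**LEMMA A.1.** *Almost every sequence $a_1,a_2,\dots$ of unit vectors has the following property. For every $p\ge2$ and every set of $p$ distinct points, at most $k(p-1)-1$ terms of the sequence fail to separate the set.*

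PROOF. Put $t=k(p-1)$. Fix $t$ indices $\gamma$, and a pair $i_\gamma\ne j_\gamma$ for each. Configurations of distinct points with $x_1=0$ and $\sum|x_i|^2=1$ form a manifold of dimension $t-1$. Adjoining unit vectors $a_\gamma\perp x_{i_\gamma}-x_{j_\gamma}$ gives a manifold of dimension $t-1+t(k-2)$. This is less than the dimension $t(k-1)$ of the space of all $t$ unit vectors, so its image in that space is null. There are only countably many choices of $p$, indices and pairs. ∎

**LEMMA A.2.** *Fix such a sequence, an integer $p\ge2$ and a set $\Gamma$ of $k(p-1)$ indices. There is a $\kappa>0$ such that, for any $x_1,\dots,x_p$, some $\gamma\in\Gamma$ satisfies*

$$|a_\gamma'(x_i-x_j)|\ge\kappa|x_i-x_j|\qquad\text{for all }i,j.$$

PROOF. By continuity it suffices to treat distinct points. We use induction on $p$. If the assertion fails, there are fixed pairs $(i_\gamma,j_\gamma)$ and a sequence of configurations along which

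$$a_\gamma'(x_{i_\gamma}-x_{j_\gamma})/|x_{i_\gamma}-x_{j_\gamma}|\to0\qquad(\gamma\in\Gamma).$$

Normalize as in Lemma A.1 and pass to a convergent subsequence. The limit has $h\ge2$ distinct points, which divide the labels into classes of sizes $p_1,\dots,p_h<p$.

By Lemma A.1, at most $k(h-1)-1$ indices $\gamma$ have pairs joining different classes. At most $k(p_l-1)$ have pairs within class $l$. This is trivial for $p_l=1$ and follows from the induction hypothesis otherwise. The total is at most $k(h-1)-1+k(p-h)=k(p-1)-1$, a contradiction. ∎

**LEMMA A.3.** *For any $kr-1$ vectors, there is a set of $r+1$ distinct points in $B_R$ which none of them separates.*

PROOF. Take $x_0=0$, and take $x_1\ne0$ orthogonal to the first $k-1$ vectors. We show that one new point disposes of any further $k$ vectors $b_1,\dots,b_k$.

Suppose that they are linearly dependent, or that one of them already fails to separate the present set. Then those which still separate it are orthogonal to a line through $0$. Add a new point on that line.

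Otherwise solve $b_1'x=b_1'x_1$ and $b_l'x=0$ for $l\ge2$. If $x$ were in the present set, separation by $b_1$ would give $x=x_1$, and separation by $b_2$ would give $x=x_0$. So $x$ is new, and no $b_l$ separates the enlarged set.

After $r-1$ such steps, scale the set into $B_R$. ∎
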